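\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\cpc}{cap}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\CN}{\mathcal{CN}}

\title{Limits on Bounding Permanents via Schur-Type Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permanental Schur inequality and the permanent process of Laddha and Pittu bound a permanent by removing a pivot block, paying a scalar factor, and adding a correction to the rest of the matrix. We ask how accurate such a procedure can be made. For non-negative matrices we allow any pivots, and any factor and non-negative correction that are valid for all non-negative values of the remaining block. With pivot blocks of size $n^{o(1)}$, we prove that the optimal worst-case ratio is $e^{n-o(n)}$. Indeed, on certain sparse $0/1$ matrices no such procedure improves the product of the row sums by more than $e^{o(n)}$. For real positive definite matrices, with principal pivots of size $o(n)$ and any valid positive semidefinite substitute for the permanental inverse, the optimal ratio is $e^{\gamma n-o(n)}$, where $\gamma$ is Euler's constant. Both exponents are attained by damped forms of the scalar permanent process. For the analogous lower bounds on non-negative permanents, the optimal ratio with scalar pivots is exactly $n!/2^{n-1}$.
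\end{abstract}

\section{Introduction}

Gaussian elimination computes the determinant in cubic time, whereas the permanent is \#P-hard \cite{Val79}. Laddha and Pittu \cite{LP25} showed that elimination still yields an upper bound on the permanent. Consider a non-negative matrix
\begin{equation}\label{eq:block}
A=\begin{bmatrix}B&Y\\X^\top&W\end{bmatrix},\qquad B\in\RR^{d\times d},\quad X,Y\in\RR^{d\times k},\quad W\in\RR^{k\times k},
\end{equation}
with $\per(B)>0$. Their \emph{permanental inverse} $B^*$ has entries $\per(B_{j,i})/\per(B)$, where $B_{j,i}$ omits row $j$ and column $i$, and they prove that
\begin{equation}\label{eq:LP}
\per(A)\le\per(B)\cdot\per(W+X^\top B^*Y).
\end{equation}
Repeating the case $d=1$ gives their \emph{permanent process}, which also applies to positive semidefinite (PSD) matrices. They ask how the process compares with the product of the row sums, and whether a similar procedure can give lower bounds.

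They also observe that the process has more than simply exponential error on the all-ones matrix. That example concerns one update rule, and it leaves room for better pivots, larger blocks, or a sharper inequality than \eqref{eq:LP}. Computational hardness does not rule out such improvements for non-negative matrices. The factor achievable in deterministic polynomial time has fallen from $e^n$ \cite{LSW00} to $2^n$ \cite{GS14}, to $2^{n/2}$ \cite{AR19} and below \cite{Ana26,NP26}, and recently to $(1+\varepsilon)^n$ \cite{DJ26} and $e^{o(n)}$ \cite{KLM26}.

This paper proves unconditional limits for the elimination method as a whole. Apart from the all-ones example, we know of no earlier result of this kind. Our contributions are as follows.

\paragraph{A General Model of Elimination.}
We keep only the shape of \eqref{eq:LP}.

\begin{definition}[Schur Steps and Chains]\label{def:step}
An \emph{upper step} for a non-negative matrix \eqref{eq:block} is a number $p>0$ and a matrix $Z\in\RR^{k\times k}_{\ge0}$ such that
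\begin{equation}\label{eq:step}
\per\begin{bmatrix}B&Y\\X^\top&W'\end{bmatrix}\le p\cdot\per(W'+Z)\qquad\text{for all }W'\in\RR^{k\times k}_{\ge0}.
\end{equation}
An \emph{upper chain} for $A$ starts from $A_0=A$. At time $t$ it takes any non-empty square submatrix of $A_{t-1}$ as the pivot block $B$, takes any upper step $(p_t,Z_t)$, and sets $A_t=W+Z_t$. It stops at the empty matrix. Its \emph{value} is $\prod_tp_t$, and its \emph{width} is the largest order of a pivot block. \emph{Lower} steps and chains are defined by reversing \eqref{eq:step}.
\end{definition}

The value of an upper chain is at least $\per(A)$. All choices may depend on the entire matrix, and they need not be efficiently computable. Thus
\[
\rho(n,g):=\sup_{\substack{A\in\RR^{n\times n}_{\ge0}\\ \per(A)>0}}\ \inf\left\{\frac{\text{value}}{\per(A)}:\text{upper chains for $A$ of width at most }g\right\}
\]
is the best guarantee available to any such procedure.

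\paragraph{A Tight Barrier for Non-Negative Matrices.}
Our main result is a single matrix that defeats all narrow chains at once.

\begin{theorem}[Elimination Barrier]\label{thm:main}
Fix an integer $L\ge2$, let $n$ be sufficiently large, and put $D=\lceil\log^3n\rceil$. There is an $n\times n$ matrix $A$ with $0/1$ entries, positive permanent, and at most $D$ ones in each row, such that every upper chain for $A$ of width at most $n^{1/(4L)}$ has value at least
\[
(15L)^{-n/L}\cdot\max\{D^n,\ e^n\per(A)\}.
\]
\end{theorem}

Here $(15L)^{-1/L}\to1$ as $L\to\infty$, and $D^n$ is at least the product of the row sums. Conversely, the scalar process can always match that product, even after optimal scaling, if its pivots are enlarged (Proposition~\ref{prop:rowsums}).

\begin{corollary}\label{cor:main}
We have $\rho(n,1)\le n^n/n!$. If $1\le g\le n^{o(1)}$, then $\rho(n,g)=e^{n-o(n)}$.
\end{corollary}

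\begin{remark}
Call an upper step \emph{of inverse type} if $Z=X^\top KY$ for some $K\ge0$, and the same pair $(p,K)$ satisfies \eqref{eq:step} for every $k$ and all non-negative $X,Y$. Inequality \eqref{eq:LP} is of this type. For such steps the factor $e^{n-o(n)}$ is unavoidable for all widths $o(n)$, by a simpler argument (Proposition~\ref{prop:ones}).
\end{remark}

\paragraph{The Optimal Exponent for Positive Definite Matrices.}
In this setting we consider steps of inverse type only. A \emph{PSD step} for a block $B$ is a pair $p>0$, $K\succeq0$ such that
\begin{equation}\label{eq:psdstep}
\per\begin{bmatrix}B&X\\X^\top&W\end{bmatrix}\le p\cdot\per(W+X^\top KX)
\end{equation}
for every real PSD matrix, of any order, with leading block $B$. A \emph{PSD chain} uses principal pivot blocks and PSD steps.

\begin{theorem}\label{thm:psd}
Let $\gamma$ be Euler's constant.
\begin{enumerate}
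\item[(i)] Every real positive definite $n\times n$ matrix $A$ has a PSD chain of width one and value at most $e^{\gamma n}\per(A)$.
\item[(ii)] If $1\le g=o(n)$, there are real positive definite $n\times n$ matrices $A$ for which every PSD chain of width at most $g$ has value at least $e^{\gamma n-o(n)}\per(A)$.
\end{enumerate}
\end{theorem}

For comparison, the worst-case ratio of the original process on PSD matrices with positive diagonal is exactly $2^{\binom n2}/n!$ (Corollary~\ref{cor:undamped}).

\begin{remark}
The exponent $\gamma$ is known from approximation algorithms. Anari and Ebrahimnejad \cite{AE26} attain it by a concave relaxation. Part (i) shows that scalar elimination reaches their guarantee, and its last step is their Gaussian estimate. Improving the exponent is NP-hard for Hermitian PSD matrices \cite{ENO25}. Part (ii) needs no complexity assumption and also covers chains that cannot be computed efficiently.
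\end{remark}

\paragraph{Limits on Lower Bound Procedures.}
Within our model, the permanent process has no lower-bound counterpart with a simply exponential guarantee and width $n^{o(1)}$.

\begin{theorem}\label{thm:lower}
Every $A\in\RR^{n\times n}_{\ge0}$ with $\per(A)>0$ has a lower chain of width one and value at least $\frac{2^{n-1}}{n!}\per(A)$. For the all-ones matrix, whose permanent is $n!$, every lower chain of width one has value at most $2^{n-1}$, and every lower chain of width $g$ has value at most $(2g^2)^n$.
\end{theorem}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects known facts. Section~\ref{sec:steps} characterizes Schur steps and proves Theorem~\ref{thm:lower}. Section~\ref{sec:barrier} proves Theorem~\ref{thm:main}, and Section~\ref{sec:psd} proves Theorem~\ref{thm:psd}. Two routine lemmas are proved in Appendix~\ref{sec:omitted}.

\section{Preliminaries}\label{sec:prelim}

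\subsection{Notation}
\begin{itemize}
\item \textbf{Submatrices:} $A(S,T)$ keeps the rows in $S$ and the columns in $T$, and $A(-S,-T)$ deletes them. The empty matrix has permanent $1$.
\item \textbf{Orders and Products:} $\ge$ is the entrywise order, $\succeq$ is the PSD order, and $\circ$ is the entrywise product. For a vector $u$ we write $u^S=\prod_{i\in S}u_i$. The $n\times n$ all-ones matrix is $\JJ_n$. Logarithms are natural.
\item \textbf{Chains:} Rows and columns keep their original labels along a chain. The pivot block at time $t$ has row set $R_t$ and column set $C_t$.
\end{itemize}

\subsection{Capacity}
The \emph{capacity} of $A\in\RR^{m\times m}_{\ge0}$ is
\[
\cpc(A)=\inf_{c\in\RR^m_{>0}}\ \prod_{i=1}^m\frac{(Ac)_i}{c_i}.
\]
It is monotone in the entries and homogeneous of degree $m$. Also, $\log\cpc$ is concave, being an infimum of concave functions of $A$. We use the theorem of Egorychev and Falikman in the following form.

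\begin{theorem}[Van der Waerden Bound; see \cite{Gur08}]\label{thm:vdw}
For $A\in\RR^{m\times m}_{\ge0}$,
\[
e^{-m}\cpc(A)\le\frac{m!}{m^m}\cpc(A)\le\per(A)\le\cpc(A).
\]
\end{theorem}

\begin{theorem}[\cite{Bre73}]\label{thm:bregman}
An $n\times n$ matrix with $0/1$ entries and at most $D$ ones in each row has permanent at most $(D!)^{n/D}$.
\end{theorem}

\subsection{Permanents as Gaussian Moments}
Let $\zeta\sim\CN(0,A)$ be a circular complex Gaussian vector. Wick's formula says that $\EE[\zeta^S\overline{\zeta^T}]$ equals $\per A(S,T)$ if $|S|=|T|$, and is zero otherwise. In particular $\per(A)=\EE\prod_i|\zeta_i|^2$. Also $\EE\log|\zeta_i|^2=\log a_{i,i}-\gamma$; see \cite{AGOS17,AE26}. If $A\succ0$, every polynomial $f$ satisfies the reproducing formula $f(y)=\EE[f(\zeta)\exp(\zeta^\dagger A^{-1}y)]$ \cite{Bar61}. By Cauchy--Schwarz,
\begin{equation}\label{eq:bargmann}
|f(y)|^2\le e^{y^\dagger A^{-1}y}\cdot\EE|f(\zeta)|^2.
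\end{equation}

\section{Generalizing the Permanental Schur Inequality}\label{sec:steps}

\subsection{A Test for Schur Steps}
For a matrix \eqref{eq:block} and sets $S,T\subseteq[k]$ of the same size $s$, define
\[
c(S,T)=\per\begin{bmatrix}B&Y([d],T)\\X([d],S)^\top&0\end{bmatrix}.
\]
This vanishes if $s>d$. If $s\le d$, exactly $d!^2/(d-s)!$ permutations avoid the zero block.

\begin{lemma}[Coefficient Test]\label{lem:test}
A pair $p>0$, $Z\ge0$ is an upper step if and only if $c(S,T)\le p\cdot\per Z(S,T)$ for all $S,T$ of equal size. It is a lower step if and only if all the reverse inequalities hold.
\end{lemma}
\begin{proof}
Group the terms of each permanent by the rows and columns in which entries of $W'$ are used. This gives
\begin{align*}
\per\begin{bmatrix}B&Y\\X^\top&W'\end{bmatrix}&=\sum_{S,T}c(S,T)\per W'(-S,-T),\\
\per(W'+Z)&=\sum_{S,T}\per Z(S,T)\per W'(-S,-T),
\end{align*}
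so the conditions are sufficient. For necessity, fix $S,T$. Let $W'$ equal $\lambda$ on a bijection from $[k]\setminus S$ to $[k]\setminus T$, and $0$ elsewhere. Divide both expansions by $\lambda^{k-|S|}$ and let $\lambda\to\infty$.
\end{proof}

\subsection{Comparison with the Row Sums}
For a scalar pivot $b$ with column $x$ and row $y^\top$, the test reads $p\ge b$ and $Z\ge xy^\top/p$. The best scalar upper steps are therefore those of the permanent process with $b$ replaced by some $p\ge b$.

\begin{proposition}\label{prop:rowsums}
Let $A\in\RR^{n\times n}_{\ge0}$ have no zero row, and let $c\in\RR^n_{>0}$. Then $A$ has an upper chain of width one and value $\prod_i(Ac)_i/c_i$.
\end{proposition}
\begin{proof}
Put $r=Ac$ and pivot along the diagonal with $p_t=r_t/c_t$ and $Z_t=xy^\top/p_t$. We claim that the entries of the current matrix before step $t$ satisfy $\sum_{j\ge t}a_{i,j}c_j\le r_i$ for all $i\ge t$. This holds for $t=1$. If it holds at $t$, then $p_t\ge a_{t,t}$, so the step is valid. After the step, the weighted sum of row $i$ is at most $r_i-a_{i,t}c_t+a_{i,t}r_t/p_t=r_i$.
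\end{proof}

\subsection{A Concrete Example: The All-Ones Matrix}

\begin{proposition}\label{prop:ones}
Every upper chain for $\JJ_n$ of width $g$ whose steps are of inverse type has value at least $n^ne^{-4\sqrt{gn}}$.
\end{proposition}
\begin{proof}
Consider a step $(p,K)$ of order $d$, and let $\sigma$ be the sum of the entries of $K$. Testing it on $X=Y=I$ and $W'=0$ gives $1\le p\per(K)\le p(\sigma/d)^d$. The step sends $a\JJ_{k+d}$ to $a(1+u)\JJ_k$, where $u=a\sigma$, and we have $p\ge(ad/u)^d$. If $k>d$, the weighted AM--GM inequality gives $(1+u)^k\ge k^ku^d/(d^d(k-d)^{k-d})$. Since $\cpc(a\JJ_m)=(am)^m$,
\[
\frac{p\cdot\cpc(a(1+u)\JJ_k)}{\cpc(a\JJ_{k+d})}\ge\frac{k^{2k}}{(k+d)^{k+d}(k-d)^{k-d}}\ge e^{-2d^2/k}.
\]
Apply this until the order is at most $3\sqrt{gn}$. Each of these steps has $k>2\sqrt{gn}>d$, so the exponents $2d^2/k$ sum to at most $\sqrt{gn}$. The remaining factors $p_t$ multiply to at least the permanent of the remaining matrix. By Theorem~\ref{thm:vdw}, this is at least $e^{-3\sqrt{gn}}$ times its capacity.
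\end{proof}

General steps do much better on this example. By Lemma~\ref{lem:test}, $p=d!\,(1+k/d)^d$ and $Z=(d/k)\JJ_k$ form an upper step for $\JJ_{k+d}$, because $\binom ds(k/d)^s\le(1+k/d)^d$. By Stirling's formula this step loses only a factor $O(\sqrt d)$. Hence chains of any width tending to infinity approximate $\per(\JJ_n)$ within $e^{o(n)}$, and Theorem~\ref{thm:main} needs a different matrix.

\subsection{Lower Chains}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the current matrix has order $m\ge2$ and positive permanent. Expand the permanent along a column, keep the two entries with the largest terms, and set the other entries of that column to zero. This retains at least a fraction $2/m$ of the permanent. Pivot on the entry $b>0$ with the largest term, and let $x_i$ be the other retained entry. By linearity in row $i$, the modified matrix has permanent $b\per(W+x_ie_iy^\top/b)$, whatever $W$ is. So we have a lower step. Taking $p=b$ at order one gives value at least $\per(A)\prod_{m=2}^n(2/m)$.

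For the other direction, let $\mu(A)=\max_\pi\prod_ia_{i,\pi(i)}$, with $\mu=1$ for the empty matrix. We claim that every lower step satisfies
\begin{equation}\label{eq:mu}
p\cdot\mu(W+Z)\le2^d\,d!^2\cdot\mu(A).
\end{equation}
Fix a permutation $\pi$ of $[k]$. By Lemma~\ref{lem:test}, at most $d$ of the entries $z_{i,\pi(i)}$ are non-zero. So $p\prod_i(w_{i,\pi(i)}+z_{i,\pi(i)})$ expands into at most $2^d$ non-zero terms. Each of them satisfies
\[
p\prod_{i\in S}z_{i,\pi(i)}\prod_{i\notin S}w_{i,\pi(i)}\le c(S,\pi(S))\prod_{i\notin S}w_{i,\pi(i)}\le d!^2\mu(A),
\]
as the middle expression is a sum of at most $d!^2$ terms of $\per(A)$. This proves \eqref{eq:mu}. Multiplying along a chain for $\JJ_n$ bounds its value by $(2g^2)^n$. For $g=1$ the last step has $p\le b$ and contributes no factor $2$, which gives $2^{n-1}$.
\end{proof}

\section{The Elimination Barrier}\label{sec:barrier}

In this section $L$ is fixed, $D=\lceil\log^3n\rceil$, and $g=n^{1/(4L)}$. Implicit constants depend only on $L$.

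\noindent\textbf{Proof strategy.}
We take a random bipartite graph of degree $D$ and stop the chain when about $n/L$ rows survive. A masking lemma shows that the weight of a matching must be carried by those surviving entries which the matching connects through the pivot blocks. We then construct a random, almost perfect matching that connects any given entry with probability $O(D^{-L})$. By concavity, this forces the surviving matrix to have large capacity. That matrix is small, so passing from its capacity to its permanent loses only about $e^{n/L}$.

\subsection{Masking a Chain}
For an $n\times n$ matrix $H$, the product $A_t\circ H$ is taken on the rows and columns of $A_t$.

\begin{lemma}[Masking Inequality]\label{lem:mask}
Consider the first $\tau$ steps of an upper chain for $A$. Let $H\in[0,1]^{n\times n}$ satisfy
\begin{equation}\label{eq:closed}
h_{i,j}\ge h_{i,j'}\,h_{i',j}\qquad\text{for all $i,j$, all $t\le\tau$, and all }(i',j')\in R_t\times C_t.
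\end{equation}
Then $\per(A\circ H)\le p_1\cdots p_\tau\cdot\per(A_\tau\circ H)$.
\end{lemma}
\begin{proof}
Fix $t\le\tau$. Put $u_i=\max_{j'\in C_t}h_{i,j'}$ and $v_j=\max_{i'\in R_t}h_{i',j}$, so that $u_iv_j\le h_{i,j}$. Let $c$ and $\tilde c$ be the coefficients of $A_{t-1}$ and $A_{t-1}\circ H$ for this pivot block. In each term of $c(S,T)$, every row of $S$ is matched into $C_t$ and every column of $T$ is matched into $R_t$. Since the entries of $H$ are at most one,
\[
\tilde c(S,T)\le u^Sv^Tc(S,T)\le p_t\,u^Sv^T\per Z_t(S,T)\le p_t\per\big((Z_t\circ H)(S,T)\big).
\]
By Lemma~\ref{lem:test}, $(p_t,Z_t\circ H)$ is an upper step for $A_{t-1}\circ H$. Hence $\per(A_{t-1}\circ H)\le p_t\per(A_t\circ H)$, and the lemma follows by induction.
\end{proof}

\subsection{The Hard Instance}
Let $G$ be the bipartite multigraph on $n$ rows and $n$ columns formed by $D$ independent uniform perfect matchings. Write $e(U,V)$ for the number of edges between a set of rows $U$ and a set of columns $V$. Loops and pairs of parallel edges count as cycles.

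\begin{lemma}\label{lem:graph}
With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(G1)] $\big|e(U,V)-D|U||V|/n\big|\le n\sqrt D$ for all $U,V$.
\item[(G2)] Every set of $u\le n/2$ vertices on one side has at least $3u/2$ neighbors.
\item[(G3)] For every partition of the $2n$ vertices into parts of size at most $2g$, one can delete at most $6n$ edges so that contracting each part leaves no cycle of length at most $2L$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(G1).} Each matching contributes a hypergeometric variable $\xi$ to $e(U,V)$, and $\EE e^{\lambda(\xi-\EE\xi)}\le e^{\lambda^2n/8}$ for all real $\lambda$ \cite{Hoe63}. So a given pair $U,V$ fails with probability at most $2e^{-2n}$. There are $4^n$ pairs.

\textbf{(G2).} All neighbors of a given $u$-set lie in a given set of size $\lfloor3u/2\rfloor$ with probability at most $(3/4)^{Du}$. The failure probability is thus at most $2\sum_{u\ge1}n^{5u/2}(3/4)^{Du}=o(1)$.

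\textbf{(G3).} Fix a partition. Reveal the matchings in turn, one row at a time. Mark the last $\lfloor n/D\rfloor$ edges of each matching, at most $n$ edges in all. Call an unmarked edge \emph{bad} if its ends are at distance at most $2L-1$ in the contraction of the previously revealed graph. The last revealed edge of any cycle of length at most $2L$ is marked or bad, so it suffices to delete these edges.

The contraction has maximum degree at most $2gD$. Hence at most $2g\cdot2(2gD)^{2L-1}\le(2gD)^{2L}$ columns would make a given edge bad. Given the past, the column of an unmarked edge is uniform among at least $n/D$ choices. So the edge is bad with conditional probability at most
\[
\beta=D(2gD)^{2L}/n=n^{-1/2+o(1)}.
\]
The probability of at least $5n$ bad edges is at most $\binom{Dn}{5n}\beta^{5n}\le(D\beta)^{5n}=n^{-(5/2-o(1))n}$. There are at most $(2n)^{2n}$ partitions, so a union bound finishes the proof.
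\end{proof}

From now on, fix a multigraph $G$ with these properties. Property (G3) is what handles pivots chosen with full knowledge of the matrix. The next lemma is the familiar fact that expanders have short augmenting paths \cite{Mot94}; its proof is in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:complete}
For every matching $M$ of $G$, some perfect matching of $G$ has at most $O(\log n)\cdot(n-|M|)$ edges outside $M$.
\end{lemma}

\begin{lemma}\label{lem:layer}
Let $G'$ be obtained from $G$ by deleting at most $6n$ edges. Let $U$ be a set of rows and $V$ a set of columns, with sizes within $\Delta$ of $n/L$. There is a random matching of $G'$ between $U$ and $V$ that contains each edge with probability at most $L/D$ and has expected size at least $n/L-O(\Delta+n/\sqrt D)$.
\end{lemma}
\begin{proof}
Give weight $L/D$ to each edge of $G$ between $U$ and $V$. By (G1), the total weight is at least $n/L-2\Delta-Ln/\sqrt D$. Let $U'$ be the set of rows whose incident weight exceeds one. By (G1) again, their total excess is
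\[
\frac LD\,e(U',V)-|U'|\le|U'|\left(\frac{L|V|}n-1\right)+\frac{Ln}{\sqrt D}\le L\Delta+\frac{Ln}{\sqrt D}.
\]
The same bound holds for the columns. Lower the weights to remove all excess. Then set the weights of the deleted edges to zero, which costs at most $6Ln/D$. The result is a fractional matching in a bipartite graph, so it is a convex combination of matchings.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_{i,j}=1$ if row $i$ and column $j$ are adjacent in $G$, and $a_{i,j}=0$ otherwise. By Theorem~\ref{thm:bregman},
\begin{equation}\label{eq:persmall}
1\le\per(A)\le(D/e)^ne^{o(n)}.
\end{equation}
Take any upper chain of width at most $g$. Let $\tau$ be the last time at which $A_\tau$ has order at least $n/L$, and call this order $m$. Then $n/L\le m<n/L+g$. We say that the rows and columns of $A_\tau$ \emph{survive}.

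Partition the vertices into the blocks $R_t\cup C_t$ for $t\le\tau$ and the surviving singletons. Let $G'$ be the subgraph that (G3) provides for this partition.

\textbf{A layered random matching.} Give each of the $\tau$ blocks an independent uniform level in $\{1,\dots,L-1\}$. Let $U_\ell$ and $V_\ell$ be the rows and columns in blocks of level $\ell$. Let $U_0$ be the surviving rows and $V_L$ the surviving columns. For $1\le\ell\le L-1$, the size $|U_\ell|=|V_\ell|$ has mean $(n-m)/(L-1)$, which is within $g$ of $n/L$. Its variance is at most $\sum_t|R_t|^2\le gn$. So the largest deviation $\Delta$ of any of these sets from size $n/L$ satisfies $\EE\Delta=O(\sqrt{gn})=O(n/\sqrt D)$.

Given the levels, use Lemma~\ref{lem:layer} to draw independent matchings $M_\ell$ of $G'$ between $U_{\ell-1}$ and $V_\ell$, for $\ell=1,\dots,L$. Their union $M$ is a matching, and
\begin{equation}\label{eq:deficit}
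\EE\big[n-|M|\big]=O(n/\sqrt D).
\end{equation}

\textbf{The mask.} A \emph{route} from row $i$ to column $j$ is a sequence of edges $(i_1,j_1),\dots,(i_s,j_s)$ of $M$, with $s\ge1$, $i_1=i$ and $j_s=j$, such that for each $a<s$ the column $j_a$ and the row $i_{a+1}$ lie in a common block. Put $q=eL/D^L$, so that $2eq<1$ for large $n$. Define
\[
h_{i,j}=\begin{cases}1&\text{if there is a route from $i$ to $j$,}\\ q&\text{otherwise.}\end{cases}
\]
Condition \eqref{eq:closed} holds. If both factors on its right side equal one, the two routes concatenate, and otherwise the right side is at most $q$.

Each edge of $M$ is itself a route. So Lemma~\ref{lem:complete} gives $\per(A\circ H)\ge q^{O(\log n)(n-|M|)}$. By \eqref{eq:deficit},
\begin{equation}\label{eq:masklarge}
\EE\log\per(A\circ H)\ge-O\!\left(\frac{n\log n\log D}{\sqrt D}\right)=-o(n).
\end{equation}

\textbf{Surviving entries are rarely connected.} Let row $i$ and column $j$ survive. A route from $i$ to $j$ must use one edge from each of $M_1,\dots,M_L$, passing through blocks of levels $1,\dots,L-1$ in order. It is therefore a path of length $L$ in the contraction of $G'$. That graph does not depend on the random choices. It contains at most one such path from $i$ to $j$, since two would create a cycle of length at most $2L$.

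For this path to be a route, its $L-1$ inner vertices must be blocks that receive the prescribed levels, and its $L$ edges must be selected. Thus
\[
\Pr[h_{i,j}=1]\le\frac1{(L-1)^{L-1}}\left(\frac LD\right)^L\le q,\qquad\text{and so}\qquad\EE h_{i,j}\le2q.
\]

\textbf{Averaging.} Put $P=p_1\cdots p_\tau$. The properties of capacity, Lemma~\ref{lem:mask} and \eqref{eq:masklarge} give
\begin{align*}
m\log(2q)+\log\cpc(A_\tau)&\ge\log\cpc(A_\tau\circ\EE H)\ge\EE\log\cpc(A_\tau\circ H)\\
&\ge\EE\log\per(A_\tau\circ H)\ge-\log P-o(n).
\end{align*}
The steps after time $\tau$ form an upper chain for $A_\tau$. By Theorem~\ref{thm:vdw} and $m\ge n/L$, the value of the whole chain is at least
\[
P\cdot\per(A_\tau)\ge Pe^{-m}\cpc(A_\tau)\ge(2eq)^{-n/L}e^{-o(n)}=D^n(2e^2L)^{-n/L}e^{-o(n)}.
\]
The error term does not depend on the chain. Since $2e^2<15$, this and \eqref{eq:persmall} prove the theorem.
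\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Proposition~\ref{prop:rowsums} and Theorem~\ref{thm:vdw} give $\rho(n,1)\le n^n/n!\le e^n$, and $\rho$ is non-increasing in the width. For widths $n^{o(1)}$, Theorem~\ref{thm:main} gives $\liminf_n\rho^{1/n}\ge e(15L)^{-1/L}$ for every $L$.
\end{proof}

\section{Positive Semidefinite Matrices}\label{sec:psd}

\subsection{Damping the Permanent Process}
The following identity refines the positive expansion that \cite{LP25} uses in the PSD case.

\begin{lemma}\label{lem:weights}
Let $A=\left[\begin{smallmatrix}b&x^\top\\x&W\end{smallmatrix}\right]$ be a real $m\times m$ PSD matrix with $b>0$. There are $w_0,\dots,w_{m-1}\ge0$ such that, for all $s>0$,
\[
\per(A)=b\sum_j(j+1)w_j,\qquad\per\left(W+\frac{xx^\top}s\right)=\sum_j\left(1+\frac bs\right)^jw_j.
\]
\end{lemma}
\begin{proof}
Take independent $\xi\sim\CN(0,1)$ and $\zeta\sim\CN(0,W-xx^\top/b)$. Then $(\sqrt b\,\xi,\ x\xi/\sqrt b+\zeta)$ has covariance $A$, and $\sqrt{1+b/s}\,x\xi/\sqrt b+\zeta$ has covariance $W+xx^\top/s$. Write $\prod_i(x_i\xi/\sqrt b+\zeta_i)=\sum_j\xi^jf_j(\zeta)$. The powers of $\xi$ are orthogonal and $\EE|\xi|^{2j}=j!$. So both formulas hold with $w_j=j!\,\EE|f_j(\zeta)|^2$.
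\end{proof}

\begin{corollary}\label{cor:undamped}
On a real $n\times n$ PSD matrix $A$ with positive diagonal, the product of the pivots of the permanent process is at most $\frac{2^{\binom n2}}{n!}\per(A)$. Equality holds for $\JJ_n$.
\end{corollary}
\begin{proof}
The process uses $p=s=b$. By Lemma~\ref{lem:weights}, its step at order $m$ loses a factor of at most $\max_{j<m}2^j/(j+1)=2^{m-1}/m$. On $\JJ_n$ the pivots are $1,2,\dots,2^{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}(i)]
For $b,s>0$ and $\eta=b/(b+s)$, we have $e\eta(j+1)\le e^{\eta(j+1)}\le(1+b/s)^{j+1}$. By Lemma~\ref{lem:weights},
\begin{equation}\label{eq:damped}
p=\frac{(b+s)^2}{es},\qquad K=\frac1s
\end{equation}
is therefore a PSD step.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ maximize $\log\det\Lambda+\log\det(A^{-1}-\Lambda)$ over $0\prec\Lambda\prec A^{-1}$. The domain is bounded and the objective tends to $-\infty$ at its boundary, so a maximizer exists. There, $\Sigma=(A^{-1}-\Lambda)^{-1}$ has diagonal entries $1/\lambda_i$.

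Pivot along the diagonal, using \eqref{eq:damped} at time $t$ with $s_t=1/\lambda_t-b$, where $b$ is the current pivot. The update $W\mapsto W+xx^\top/s_t$ then performs ordinary Gaussian elimination on $\Lambda^{-1}-A\succ0$, with pivots $s_t$. So every $s_t$ is positive, and the value is
\[
\prod_t\frac1{e\lambda_t^2s_t}=\frac1{\det(I-\Lambda A)}\prod_i\frac1{e\lambda_i}.
\]
As in \cite{AE26}, we change the Gaussian measure to $\zeta\sim\CN(0,\Sigma)$ and apply Jensen's inequality:
\[
\per(A)=\frac{\EE\prod_i|\zeta_i|^2e^{-\lambda_i|\zeta_i|^2}}{\det(I-\Lambda A)}\ge\frac1{\det(I-\Lambda A)}\prod_i\frac{e^{-\gamma}}{e\lambda_i}.\qedhere
\]
\end{proof}

\subsection{A Matching Barrier}

\begin{lemma}\label{lem:quadratic}
Let $A=\left[\begin{smallmatrix}B&X\\X^\top&W\end{smallmatrix}\right]\succ0$, let $(p,K)$ be a PSD step for the $d\times d$ block $B$, and put $A'=W+X^\top KX$. For a real vector $h=(h_B,h_W)$, define $Q(h)=h^\top A^{-1}h-h_W^\top(A')^{-1}h_W$. Then
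\[
Q(h)\ge0\qquad\text{and}\qquad\prod_{j=1}^dh_j^2\le p\,e^{Q(h)}.
\]
\end{lemma}
\begin{proof}
Let $u\in\RR^d$. The matrix with leading block $B$, border $u\mathbf1^\top/\sqrt N$ and trailing block $\JJ_N$ is PSD for large $N$. Apply \eqref{eq:psdstep} to it and divide by $N!$ to get
\[
\sum_{\substack{S,T\subseteq[d]\\|S|=|T|}}\frac{N!}{(N-|S|)!\,N^{|S|}}\,u^Su^T\per B(-S,-T)\le p\left(1+\frac{u^\top Ku}N\right)^N.
\]
Let $N\to\infty$. By Wick's formula, $\EE\prod_j|u_j+\zeta_j|^2\le pe^{u^\top Ku}$ for $\zeta\sim\CN(0,B)$. Then \eqref{eq:bargmann} at the point $y=h_B-u$ gives
\[
\prod_{j=1}^dh_j^2\le p\exp\big(u^\top Ku+y^\top B^{-1}y\big).
\]
Now choose $a=(A')^{-1}h_W$, $u=Xa$, and $v=(B^{-1}y,a)$. Then
\begin{align*}
h^\top A^{-1}h&\ge2v^\top h-v^\top Av=y^\top B^{-1}y+2a^\top h_W-a^\top Wa,\\
h_W^\top(A')^{-1}h_W&=2a^\top h_W-a^\top Wa-u^\top Ku.
\end{align*}
Subtracting gives $Q(h)\ge u^\top Ku+y^\top B^{-1}y\ge0$, which proves both claims.
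\end{proof}

Our instance is built from many well-spread vectors in a space of much smaller dimension, an idea taken from the tight examples of \cite{AGOS17}. The estimates we need are proved in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:gaussian}
Let $1\le g=o(n)$ and $r=\lceil\sqrt{gn}\rceil$. For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all large $n$, some $\Gamma\in\RR^{n\times r}$ has the following properties.
\begin{enumerate}
\item[(a)] $(\Gamma\Gamma^\top)(R,R)\succeq(1-\varepsilon)rI$ whenever $|R|\le g$.
\item[(b)] $\sum_i\log(\delta+|(\Gamma w)_i|^2)\le(\varepsilon-\gamma)n$ for every unit vector $w\in\CC^r$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:psd}(ii)]
Take $A=I+\Gamma\Gamma^\top/r$ and $\Sigma=n\Gamma\Gamma^\top/r^2$. Since $\Gamma$ has rank at most $r$, we have $\tr(A^{-1}\Sigma)\le n$.

\textbf{Every chain has large value.} Consider a PSD chain of width at most $g$. All its matrices are positive definite. Let $Q_t\succeq0$ be the matrix of the form in Lemma~\ref{lem:quadratic} at time $t$, padded with zeros to order $n$. These telescope to $\sum_tQ_t=A^{-1}$.

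Put $\nu=(1-\varepsilon)n/r$ and fix $t$. Let $\xi$ be uniform on $\{\pm\sqrt\nu\}^{R_t}$, and set $h=\Sigma([n],R_t)\,\Sigma(R_t,R_t)^{-1}\xi$. Then $h_j^2=\nu$ for $j\in R_t$. By (a) we have $\nu I\preceq\Sigma(R_t,R_t)$, so
\[
\EE hh^\top\preceq\Sigma([n],R_t)\,\Sigma(R_t,R_t)^{-1}\,\Sigma(R_t,[n])\preceq\Sigma.
\]
Taking logarithms and then expectations in Lemma~\ref{lem:quadratic} gives $\log p_t\ge|R_t|\log\nu-\tr(Q_t\Sigma)$. Summing over $t$ shows that the value is at least $(\nu/e)^n$.

\textbf{The permanent is small.} For $z\sim\CN(0,I_r)$, Wick's formula gives $\per(A)=\EE\prod_i(1+|(\Gamma z)_i|^2/r)$. With $w=z/\|z\|$, the $i$th factor is at most $\max\{1/\delta,\|z\|^2/r\}\cdot(\delta+|(\Gamma w)_i|^2)$. Also $\EE\|z\|^{2n}=n!\binom{n+r-1}n=(n/e)^ne^{o(n)}$, because $r=o(n)$. By (b),
\[
\per(A)\le e^{(\varepsilon-\gamma)n}\big(\delta^{-n}+r^{-n}\EE\|z\|^{2n}\big)=e^{(\varepsilon-\gamma+o(1))n}\left(\frac n{er}\right)^n.
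\]
The ratio of the value to the permanent is thus at least $(1-\varepsilon)^ne^{(\gamma-\varepsilon-o(1))n}$. Letting $\varepsilon$ tend to zero slowly with $n$ completes the proof.
\end{proof}

\section{Discussion and Open Questions}
Damping improves the permanent process to the ratio $e^n$ on non-negative matrices and $e^{\gamma n}$ on positive definite matrices. In the ranges considered here, larger pivots and sharper Schur inequalities do not improve either exponent. These are worst-case statements, and the process can be much more accurate on structured inputs.

We do not know whether $\rho(n,g)=e^{n-o(n)}$ for all $g=o(n)$. Property (G3) requires small blocks, and Proposition~\ref{prop:ones} covers only steps of inverse type. We also do not know whether Theorem~\ref{thm:psd}(ii) extends to steps that are valid only for the given border $X$.

To escape Theorem~\ref{thm:main} with small pivots, a method must leave the model of Definition~\ref{def:step}. It could use inequalities that hold only for $W$ with prescribed row statistics, updates that are non-linear in $W$, or sums of several smaller permanents. It would be interesting to know whether one of these gives a subexponential ratio while keeping the simplicity of elimination.

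\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
It suffices to show that every matching that is not perfect has an augmenting path of length $O(\log n)$. Allow moves from a row to any adjacent column, and from a matched column to its partner. A shortest sequence of moves from an unmatched row to an unmatched column is an augmenting path.

Let $F_s$ be the set of rows reachable from the unmatched rows in at most $2s$ moves. If all neighbors of $F_s$ are matched, then $F_{s+1}$ contains their partners. By (G2), $|F_{s+1}|\ge\frac32|F_s|$ as long as $|F_s|\le n/2$. So within $O(\log n)$ moves we reach either an unmatched column or more than $n/2$ rows. In the second case one more move reaches more than $n/2$ columns, since $G$ has a perfect matching.

Now run the same search backwards from the unmatched columns. Either it finds a short augmenting path, or more than $n/2$ columns can reach an unmatched column in $O(\log n)$ moves. Two sets of more than $n/2$ columns intersect, which gives the required path.
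\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
We may assume that $g$ is an integer. Let $\Gamma$ have independent real standard Gaussian entries. For $a\ge b$, the singular values of an $a\times b$ matrix of this kind lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Since $g=o(r)$ and $\binom ng=e^{o(r)}$, a union bound with $t=\varepsilon\sqrt r/4$ gives (a) with probability $1-o(1)$. Likewise $\|\Gamma\|\le2\sqrt n$ with probability $1-o(1)$.

For (b), let $\xi_1,\xi_2$ be independent real standard Gaussians. Choose $\delta$ so that
\[
\EE\log\big(\delta+(\xi_1^2+\xi_2^2)/2\big)\le-\gamma+\varepsilon/3.
\]
This is possible because the left side decreases to $-\gamma$ as $\delta\to0$. For a fixed unit vector $w$, each $|(\Gamma w)_i|^2$ is distributed as $s\xi_1^2+(1-s)\xi_2^2$ for some $s\in[0,1]$. The function $s\mapsto\EE\log(\delta+s\xi_1^2+(1-s)\xi_2^2)$ is concave and symmetric about $1/2$, so it is largest there. Hence $F(y)=\sum_i\log(\delta+|y_i|^2)$ satisfies $\EE F(\Gamma w)\le(\varepsilon/3-\gamma)n$.

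The function $F$ is $\sqrt{n/\delta}$-Lipschitz. By Gaussian concentration, $F(\Gamma w)$ exceeds its mean by $\varepsilon n/3$ with probability at most $e^{-\varepsilon^2\delta n/18}$. Take a union bound over a net of the unit sphere with mesh $\varepsilon\sqrt\delta/6$ and $e^{O(r)}=e^{o(n)}$ points. When $\|\Gamma\|\le2\sqrt n$, passing from the net to the whole sphere adds at most $\varepsilon n/3$. So (b) also holds with probability $1-o(1)$.
\end{proof}

\end{document}
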